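# Greedy Determinant Maximization on Random Data: Exact Optimality and a Five-Sixths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy pivoting is the usual way to select $k$ columns of large volume. Its known guarantees, including recent spectrum-dependent ones, permit a loss exponential in $k$ on standard random designs. We determine the actual size of the loss.

Let the $n$ columns be independent Gaussian vectors with an arbitrary covariance, and let $\mathrm{sr}_s$ be its stable rank of order $s$. Up to powers of $\log n$, the logarithm of the optimal-to-greedy determinant ratio is at most
$$\min_s\big(\sqrt s+\mathrm{sr}_s^{-1}+k^3\,\mathrm{sr}_s^{-5/2}\big),$$
and it is at most $\sqrt k$ for every spectrum. For isotropic data in dimension $d$, greedy therefore returns exactly the optimal subset when $k\ll d^{1/2}$, and has ratio $1+o(1)$ when $k\ll d^{5/6}$. A matching lower bound shows that both exponents and the cap $\sqrt k$ are sharp.

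## 1. Introduction

Given vectors $v_1,\dots,v_n\in\mathbb R^d$ with Gram matrix $M$, determinant maximization asks for a set $S$ of size $k$ that maximizes $\det M_{SS}$. The problem arises in experimental design, column selection and inference for determinantal point processes. It is NP-hard to approximate within $c^k$ for some $c>1$ (Di Summa et al., 2015). Practitioners nevertheless get good results by repeatedly adding the vector farthest from the span of those already chosen.

Khanna (2026) set out to explain this through the spectrum of $M$. When $k$ lies well inside a stable-rank window, called a *valley*, that work improves the factorial worst-case guarantee, obtaining $C^k$ in several statistical models. It also exhibits exponential failure at a sharp spectral drop, called a *cliff*. Both conclusions are on the exponential scale, so they leave open whether greedy is actually close to optimal on typical data.

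We answer this question for Gaussian data. For the isotropic model, with logarithms suppressed, the answer is as follows.

| Target size | Behavior of greedy |
|---|---|
| $k\ll d^{1/2}$ | Returns the optimal subset |
| $d^{1/2}\ll k\ll d^{5/6}$ | Can miss the optimum, but has ratio $1+o(1)$ |
| $d^{5/6}\ll k\ll d$ | Has log-ratio of order $k^3/d^{5/2}$ |

Concentration alone does not explain this. In the middle regime, a random subset loses a diverging factor $\exp(ck/\sqrt d)$.

The exponents come from comparing two scales. Normalize the vectors to have length about one, and suppose $u$ picks remain. The greedy candidate leads the average member of any rival group of $u$ vectors by a *margin* of about $u/(k\sqrt d)$. Greedy ignores interactions with future picks, but these fluctuate by only about $\sqrt u/d$. Hence every pick is correct until $u\approx k^2/d$, and the remaining picks lose $(k^2/d)^{3/2}/d$ in total.

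The difficulty is that the rival group depends on all the data. We handle this by comparing each pick with the best completion that avoids it. Given the greedy history, a column is independent of the best completion avoiding that column.

### 1.1. Contributions

- **A master bound for every covariance.** Theorem 1 bounds the typical gap in terms of stable ranks. The sizes of the leading $s$ eigenvalues do not enter.
- **Recovery of the optimal subset.** Theorem 2 shows that, in a valley, all but a short final run of greedy picks belong to the optimum.
- **A matching lower bound.** Theorem 3 shows that greedy does lose $k^3/d^{5/2}$ in log-determinant, up to logarithms.
- **A subexponential bound at cliffs.** Theorem 4 bounds the gap by $\exp(C\sqrt k\log n)$ for every covariance.

## 2. Related Work

**Worst-case and spectral guarantees.** Greedy has factorial-type guarantees (Çivril and Magdon-Ismail, 2009; Gollapudi et al., 2023) and exponentially bad instances (Engler, 1997). Convex programming achieves $e^{k+o(k)}$ (Nikolov, 2015). The closest work is Khanna (2026), which uses the stable-rank windows of Dereziński et al. (2020). Ipsen and Saibaba (2026) use submodularity to bound the loss by a constant fraction of a normalized optimal log-volume, and treat singular matrices by smoothing. These bounds apply to arbitrary inputs, whereas ours require random columns.

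**Pivoting on random matrices.** Sankar (2004), Huang and Tikhomirov (2024), and Spielman and Yu (2026) study growth in Gaussian elimination with partial pivoting. We borrow two ideas from Huang and Tikhomirov. Given the pivots so far, the other vectors are Gaussians restricted to a set of large measure. A union bound then needs to run only over completions of the current selection. Lemma 14 is our version of these ideas.

**Random subset optimization.** Gamarnik and Li (2018) analyze greedy methods for finding a Gaussian submatrix with large average. Cai et al. (2019) and Dong et al. (2026) study extremes over principal submatrices of random matrices. Our upper bound is a leave-one-out argument in the spirit of the cavity method (Mézard et al., 1987). Our lower bound resembles stability arguments for local fields in spin glasses (Palmer and Pond, 1979). The head–tail split and the effective rank $R$ below are familiar from Bartlett et al. (2020).

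## 3. Setup and Notation

**Model.** The vectors $v_1,\dots,v_n$ are independent with law $\gamma=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Throughout, $1\le k\le\min\{d,n/2\}$ and $L=\log n$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Greedy selection.** Let $p(j\mid S)$ be the squared distance from $v_j$ to the span of $\{v_i:i\in S\}$. Starting from $T_0=\emptyset$, greedy chooses $t_{i+1}$ to maximize $p(j\mid T_i)$ and sets $T_{i+1}=T_i\cup\{t_{i+1}\}$. Its output is $S_{\rm gr}=T_k$. The optimal set $S^\star$ is almost surely unique.

**Stable ranks.** These are computed from the covariance:
$$\mathrm{sr}_s=\frac{\sum_{a>s}\lambda_a}{\lambda_{s+1}},\qquad R=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\ \ge\ \mathrm{sr}_0 .$$

**Gaussian tools.** We use four known facts about a standard Gaussian vector $g$ or matrix $X$. Distances between matrices are in Frobenius norm.

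- **(G1)** If $\Pr(X\in\mathcal A)\ge1/4$, then $X$ lies in the $\rho$-neighborhood of $\mathcal A$ except with probability $4e^{-\rho^2/4}$ (Maurey, 1991). If $F\le a$ on $\mathcal A$ and $F$ is locally $\mu$-Lipschitz on this neighborhood, then $F\le a+\mu\rho$ there. Taking $\rho=7\sqrt{mL}$ makes the failure probability at most $n^{-10m}$.
- **(G2)** For symmetric $B$, we have $|g^\top Bg-\operatorname{tr}B|\le CL\|B\|_F$ except with probability $n^{-10}$. This is the Hanson–Wright inequality (Vershynin, 2018).
- **(G3)** If $X$ has $m$ columns, all $m$ singular values of $BX$ lie within $C\|B\|(\sqrt m+x)$ of $\|B\|_F$, except with probability $2e^{-x^2}$. This follows from Hanson–Wright and a net.
- **(G4)** Let $Q=g^\top Bg$ with $0\ne B\succeq0$, and let $\Phi$ be the normal distribution function. Then $x\mapsto\Phi^{-1}(\Pr(Q\le x))$ is concave (Ehrhard, 1983). Also $\Pr(|Q-x|\le\epsilon\|B\|_F)\le C\sqrt\epsilon$ for every $x$ (Carbery and Wright, 2001).

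## 4. Main Results

**Goal.** We seek the typical size of
$$\mathsf{gap}(M,k)=\frac{\det M_{S^\star S^\star}}{\det M_{S_{\rm gr}S_{\rm gr}}}.$$

### 4.1. Spectral valleys: A master bound and exact recovery

**Theorem 1 (Upper bound).** *For every $\Sigma$, with probability at least $1-C/n$,*
$$\log\mathsf{gap}(M,k)\le CL^{11}\min_{0\le s<k}\Big(\sqrt s+\frac1{\mathrm{sr}_s}+\frac{k^3}{\mathrm{sr}_s^{5/2}}\Big).$$

**Theorem 2 (Recovery).** *Suppose $\mathrm{sr}_0\ge kL^4$. With probability at least $1-C/n$, all but the last $C(L+L^6k^2/R)$ greedy picks belong to $S^\star$, and*
$$\log\mathsf{gap}(M,k)\le CL^{11}\big(R^{-1}+k^3R^{-5/2}\big).$$
*Moreover,*
$$\Pr(S_{\rm gr}\ne S^\star)\le C\big(L^6k/\sqrt R+1/n\big).$$

**Discussion.** Like the master theorem of Khanna (2026), Theorem 1 separates the head of the spectrum from its tail and optimizes the split. The deterministic head term grows with the ratio of the leading eigenvalues to $\lambda_{s+1}$. Here the head costs $\sqrt s$ however large those eigenvalues are. The tail term tends to zero in a sufficiently wide valley.

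### 4.2. Tightness: The exponents one half and five sixths

**Theorem 3 (Lower bound).** *Let $\Sigma=I_d$, $n\ge\max\{10k,C\}$ and $L^2\sqrt d\le k\le d/L^2$. With probability at least $c$,*
$$\log\mathsf{gap}(M,k)\ge\frac{c}{L}\cdot\frac{k^3}{d^{5/2}}.$$

**Discussion.** This matches Theorem 1 up to logarithms. The proof finds order $k^2/d$ late picks that subsequent picks have made worse than available alternatives. It then exchanges many of them at once.

### 4.3. Spectral cliffs: A guarantee for every spectrum

**Theorem 4 (Universal bound).** *For every $\Sigma$, with probability at least $1-C/n$,*
$$\log\mathsf{gap}(M,k)\le CL\sqrt k .$$

**Discussion.** With polynomially many candidates, the loss per selected column, $\mathsf{gap}^{1/k}$, tends to one uniformly over all covariances. The exponent is optimal: Theorem 3 with $n=10d$ and $k=\lfloor d/L^2\rfloor$ gives a log-gap of at least $c\sqrt k/L^6$.

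## 5. Representative statistical regimes

### 5.1. Isotropic Design

**Construction.** Let $\Sigma=I_d$ and $k=\lfloor d^a\rfloor$ for a fixed $a\in(0,1)$. Let $10k\le n\le d^{O(1)}$ and $d\to\infty$.

**Proposition 5.** *If $a<1/2$, then $\Pr(S_{\rm gr}=S^\star)\to1$. If $a>1/2$, then:*

1. *$\log\mathsf{gap}\le d^{3a-5/2+o(1)}$ with probability tending to one;*
2. *$\log\mathsf{gap}\ge d^{3a-5/2-o(1)}$ with probability at least $c$;*
3. *greedy beats a uniformly random subset by a factor $\exp(ck/\sqrt d)$ with probability tending to one.*

**Proof.** All but the last claim follow from Theorems 2 and 3. By Lemma 14(b), with probability tending to one, the $l$-th pivot exceeds the $0.8$-quantile of $\chi^2_{d-l+1}$ for every $l\le k$. This quantile is at least $(d-l+1)(1+c/\sqrt d)$. A random subset has expected determinant $\prod_l(d-l+1)$, so Markov's inequality applies. ∎

### 5.2. Spiked Covariances

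**Construction.** Let $\Sigma=I_d+\Theta$, where $\Theta\succeq0$ has rank $s$ and arbitrary norm, and $1\le s<k\le d/2$.

**Proposition 6.** *With probability at least $1-C/n$, $\log\mathsf{gap}\le CL^{11}(\sqrt s+k^3/d^{5/2})$.*

**Proof.** Apply Theorem 1 with $\mathrm{sr}_s=d-s$. ∎

### 5.3. Polynomial Decay

**Construction.** Let $\lambda_i=i^{-p}$ and $k=\lfloor d^a\rfloor$ for fixed $p,a\in(0,1)$. Let $2k\le n\le d^{O(1)}$ and $d\to\infty$.

**Proposition 7.** *If $a<\min\{1-p,5/6\}$, then $\mathsf{gap}\to1$ in probability. If $a<\min\{1-p,1/2\}$, then $\Pr(S_{\rm gr}=S^\star)\to1$.*

**Proof.** Apply Theorem 2 with $\mathrm{sr}_0\asymp d^{1-p}$ and $R=d^{\min\{1,2-2p\}+o(1)}$. ∎

### 5.4. Fast Decay and Cliffs

Theorem 4 applies to geometric decay, where every stable rank is bounded. It also applies to $\Sigma=I_k$ with $n=k^2$. There $M/n$ has $k$ eigenvalues equal to $1+o(1)$ and all others zero, yet the gap is at most $\exp(C\sqrt k\log k)$. A cliff alone therefore does not force an exponential gap.

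## 6. Conclusion and Future Work

**Conclusion.** On Gaussian data with polynomially many candidates, greedy has a subexponential gap for every covariance. In a wide valley it finds almost all of the optimal subset. In the isotropic model, exact optimality ends near $d^{1/2}$ and ratio $1+o(1)$ ends near $d^{5/6}$.

**Future work.**

- **Sharper lower bounds.** Theorem 3 is isotropic and holds with constant probability. We have not shown that the head term $\sqrt s$ is necessary for each $s$, and we have not optimized the logarithms.
- **Other distributions.** The margin comes from variation in column norms. Normalized or Rademacher columns may have different exponents.

## Appendix A. Proofs

We may assume that $n$ exceeds a large absolute constant. "With high probability" (w.h.p.) means outside an event of probability $Cn^{-9}$. Each proof uses $O(n)$ such events. All the proofs rely on Lemma 14 in Appendix B, which also defines the history $\mathcal F_i$ and the sets $K_i$.

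### A.1. Proofs of Theorems 1 and 2

The minimizing $s$ is deterministic, so fix $s$ and put $r=\mathrm{sr}_s$ and $m_0=\lceil sL\rceil$. If $r<kL^4$ or $k<m_0$, Theorem 1 follows from Theorem 4, which is proved independently. Assume therefore that $r\ge kL^4$ and $k\ge m_0$.

**Step (i): Separating the head.** Rotate and scale so that $\Sigma=\operatorname{diag}(\Lambda,\Sigma')$, where $\Lambda$ holds the top $s$ eigenvalues and $\operatorname{tr}\Sigma'=1$. Then $\|\Sigma'\|=1/r$ and $\sigma:=\|\Sigma'\|_F\le r^{-1/2}$.

Write $v_j=(\Lambda^{1/2}h_j,b_j)$. Let $H_S$ and $B_S$ have columns $h_j$ and $b_j$ for $j\in S$, and define
$$G_S=B_S^\top B_S,\qquad N_S=\Lambda^{-1}+H_SG_S^{-1}H_S^\top .$$
Then
$$\det M_{SS}=\det\Lambda\cdot\det G_S\cdot\det N_S. \tag{1}$$
By (G3) and a union bound, w.h.p.
$$\tfrac12I\preceq G_S\preceq2I\qquad\text{for all }|S|\le k. \tag{2}$$

For $v=(\Lambda^{1/2}h,b)$, let $Q_i(v)$ be the squared distance from $b$ to the range of $B_{T_i}$. Put $z_i(v)=h-H_{T_i}G_{T_i}^{-1}B_{T_i}^\top b$. By block inversion, adding $v$ to $T_i$ adds $z_iz_i^\top/Q_i$ to $N_{T_i}$. The greedy score of $v$ is therefore
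$$Q_i(v)+\eta_i(v),\qquad\text{where }\eta_i=z_i^\top N_{T_i}^{-1}z_i .$$

Lemma 10 supplies $\mathcal F_i$-measurable numbers $\underline\eta_i$ with $\gamma(\eta_i<\underline\eta_i)\le n^{-10}$. Set $\ell_i=\eta_i(v_{t_{i+1}})-\underline\eta_i$, which is nonnegative w.h.p. When $s=0$, all of $\eta_i,\underline\eta_i,\ell_i$ are zero.

**Step (ii): The cost of one pick.** Define
$$\mathrm{OPT}_i=\max\{\log\det G_S:\ S\supseteq T_i,\ |S|=k\}.$$
Fix $i<k$, and write $u=k-i$ and $t=t_{i+1}$. Let $x_j$ be the component of $b_j$ orthogonal to the range of $B_{T_i}$, so that $Q_i(v_j)=|x_j|^2$. For a fresh vector this component has law $N(0,\Gamma)$, where
$$\operatorname{tr}\Gamma\in[\tfrac12,1],\qquad\alpha:=\|\Gamma\|\le1/r,\qquad\beta:=\|\Gamma\|_F\le\sigma .$$
Put $\Delta=C(L^{3/2}\beta^2\sqrt u+L^2\alpha\beta u)$. Our assumptions give $\Delta\le C\beta$.

For each $j\notin T_i$, let $W^j$ be the set of $u$ columns outside $T_i\cup\{j\}$ that maximizes $\det G_{T_i\cup W^j}$. Let $P^j$ project onto the span of $\{x_y:y\in W^j\}$. Given $\mathcal F_i$, this projector depends only on columns other than $j$. By (G2) and Lemma 14(c), w.h.p.
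$$|P^jx_j|^2\le\operatorname{tr}(P^j\Gamma)+CL\|\Gamma^{1/2}P^j\Gamma^{1/2}\|_F\qquad\text{for all }j\notin T_i. \tag{3}$$
Also by Lemma 14(c), w.h.p. the conclusions of Lemma 8 hold for every set of $u$ unselected columns.

Apply these facts to $W=W^t$ and $P=P^t$. Lemma 8 gives a $y\in W$ such that the squared distance from $x_y$ to the span of the other $x_{y'}$, $y'\in W$, is at most
$$\frac1u\sum_{j\in W}|x_j|^2-\operatorname{tr}(P\Gamma)+\Delta .$$
By (3) and Lemma 8, the squared distance from $x_t$ to the same span is at least $|x_t|^2-\operatorname{tr}(P\Gamma)-C\Delta$. By (2), it is also at least $1/2$.

The best completion of $T_i$ either contains $t$ or equals $W$. In the second case we exchange $y$ for $t$. In both cases,
$$\mathrm{OPT}_i-\mathrm{OPT}_{i+1}\le2(e_i)_+,\qquad e_i:=\frac1u\sum_{j\in W}|x_j|^2-|x_t|^2+C\Delta . \tag{4}$$
By (G2) and Lemma 14(c), w.h.p. every $|x_j|^2$ with $j\notin T_i$ is within $CL\beta$ of $\operatorname{tr}\Gamma$. Hence $e_i\le CL\sigma$.

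**Step (iii): The margin.** Let $\theta=|x_t|^2+\ell_i$, which is $\mathcal F_{i+1}$-measurable. A vector with $Q_i>\theta$ and $\eta_i\ge\underline\eta_i$ would have beaten $v_t$. So w.h.p. every $j\notin T_{i+1}$ has $|x_j|^2\le\theta$, and
$$\gamma(Q_i>\theta)\le1-\gamma(K_{i+1})+n^{-10}\le\min\{2/3,\ CkL/n\}.$$
Condition on $\mathcal F_{i+1}$ and let $w\le c\beta/\sqrt L$. By Lemmas 9 and 14, the number of $j\notin T_{i+1}$ with $|x_j|^2\in(\theta-w,\theta]$ is binomial with mean at most
$$CkL^{3/2}w/\beta . \tag{5}$$
Choose $w=cu\beta/(kL^{3/2})$ so that this mean is at most $u/20$. If $u\ge20L$, Chernoff's inequality bounds the number by $u/2$ w.h.p. The average of $|x_j|^2$ over $W$ is then at most $\theta-w/2$. Consequently,
$$(e_i)_+\le\min\{\ell_i,CL\sigma\}+\varepsilon_u,\qquad\varepsilon_u:=\Big(C\Delta-\frac w2\mathbf 1_{u\ge20L}\Big)_+ . \tag{6}$$

**Step (iv): Summation.** Since $\alpha\le1/(kL^4)$, the second term of $C\Delta$ is at most $w/4$. The first is at most $w/4$ once $u\ge CL^6k^2\sigma^2$. Put $u_0=C(L+L^6k^2\sigma^2)$. Using $\alpha\le\beta\le\sigma$, we obtain:

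- $\varepsilon_u=0$ for $u>u_0$;
- $\varepsilon_u\le CL^{3/2}\sigma^2\sqrt u$ for $20L\le u\le u_0$;
- $\varepsilon_u=C\Delta\le CL^3\sigma\beta$ for $u<20L$.

Therefore
$$\sum_u\varepsilon_u\le CL^{11}(\sigma^2+k^3\sigma^5). \tag{7}$$
By (1), $\log\mathsf{gap}$ is at most $\mathrm{OPT}_0-\mathrm{OPT}_k$ plus the oscillation of $\log\det N_S$ over sets of size $k$. Combining (4), (6), (7) and Lemma 10 proves Theorem 1.

**Step (v): Recovery.** For Theorem 2 take $s=0$, so that $\sigma^2=1/R$ and $\ell_i=0$. The gap bound follows from (7). The value $\mathrm{OPT}_i$ does not decrease while $u>u_0$, so the picks made in those steps belong to $S^\star$.

For the last claim we may assume $L^6k\sigma\le1$. Then $\varepsilon_u=0$ for all $u\ge20L$. For $u<20L$, the inequality $e_i>0$ requires another column with $|x_j|^2>\theta-CL^3\sigma\beta$. By (5), this has probability at most $CkL^{9/2}\sigma$. Summing over these steps completes the proof. ∎

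#### A.1.1. Helpful Lemmas

**Lemma 8 (Every group has a replaceable member).** *Let $\Gamma\succeq0$ have trace $\tau\in[1/2,1]$, operator norm $\alpha$ and Frobenius norm $\beta$. Suppose $u\le n$ and $u\alpha\le L^{-4}$. Let $x_1,\dots,x_u$ be independent $N(0,\Gamma)$ vectors. Let $P$ project onto their span, and $P_y$ onto the span of all but $x_y$. With $\Delta$ as above, except with probability $n^{-10u}$,*
$$L\|\Gamma^{1/2}P\Gamma^{1/2}\|_F\le\Delta,\qquad\min_y|x_y-P_yx_y|^2\le\frac1u\sum_y|x_y|^2-\operatorname{tr}(P\Gamma)+\Delta .$$

**Proof.** Write the vectors as the columns of $\Gamma^{1/2}X$, and put $G=X^\top\Gamma X$. The harmonic mean of the numbers $|x_y-P_yx_y|^2$ is $h=u/\operatorname{tr}G^{-1}$. For the second claim it suffices to bound
$$F(X)=h-\tfrac1u\operatorname{tr}G+\operatorname{tr}(P\Gamma).$$
Let $\mathcal A$ be the set on which:

- the singular values of $\Gamma^{1/2}X$ are within $C\sqrt{u\alpha}$ of $\sqrt\tau$;
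- $\|\Gamma X\|\le C(\beta+\alpha\sqrt u)$, $\|\Gamma X\|_F\le C\beta\sqrt u$ and $\|G-\tau I\|_F\le C\beta u$;
- $|P_yx_y|^2\ge\operatorname{tr}(P_y\Gamma)-CL\|\Gamma^{1/2}P_y\Gamma^{1/2}\|_F$ for all $y$.

This set has probability at least $1/4$ by (G2), (G3) and Markov's inequality, since $\mathbb E\|\Gamma X\|_F^2=u\beta^2$ and $\mathbb E\|G-\tau I\|_F^2=u(u+1)\beta^2$.

Put $\rho=7\sqrt{uL}$ and $\nu=\beta+\alpha\rho\le2\beta\rho$. On the $\rho$-neighborhood of $\mathcal A$, the eigenvalues of $G$ lie in $[1/4,2]$, and
$$\|\Gamma X\|\le C\nu,\qquad\|\Gamma X\|_F\le C\beta\rho,\qquad\|G-\tau I\|_F\le C\beta u+C\nu\rho\le C\beta\rho^2 .$$
Thus $\|\Gamma^{1/2}P\Gamma^{1/2}\|_F=\|\Gamma XG^{-1}X^\top\Gamma\|_F\le C\nu\beta\rho$ there. Since $\Delta$ is a large constant multiple of $L\nu\beta\rho$ up to absolute factors, the first claim follows from (G1).

We have $P_y\preceq P$, and $P-P_y$ has rank one. So both $\|\Gamma^{1/2}P_y\Gamma^{1/2}\|_F$ and $\operatorname{tr}((P-P_y)\Gamma)$ are at most $C\nu\beta\rho$. Bounding the harmonic mean by the arithmetic mean gives $F\le CL\nu\beta\rho$ on $\mathcal A$.

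Finally,
$$\nabla F=\tfrac2u\Gamma X(h^2G^{-2}-I)+2\Gamma^{1/2}(I-P)\Gamma^{1/2}\,\Gamma XG^{-1}.$$
On the neighborhood, $|h-\tau|\le C\|G-\tau I\|_F/\sqrt u$, so $\|h^2G^{-2}-I\|_F\le C\beta\rho^2$. Hence
$$\|\nabla F\|_F\le C\nu\beta\rho^2/u+C\alpha\beta\rho\le CL\nu\beta .$$
Now (G1) gives $F\le CL\nu\beta\rho\le\Delta$. ∎

**Lemma 9 (Few near-ties).** *Let $Q=|x|^2$ with $x\sim N(0,\Gamma)$ and $\beta=\|\Gamma\|_F>0$. Suppose $\Pr(Q>\theta)\le\pi$, where $1/n\le\pi\le2/3$. For $0<w\le c\beta/\sqrt L$,*
$$\Pr(\theta-w<Q\le\theta)\le C\pi\sqrt L\,w/\beta .$$

**Proof.** By (G4), the $1/8$-, $1/4$- and $1/3$-quantiles of $Q$ are separated by at least $c\beta$. The concave function $\psi(x)=\Phi^{-1}(\Pr(Q\le x))$ therefore has slope at most $C/\beta$ beyond the $1/4$-quantile, and $\theta-w$ lies in that range.

Thus $[\psi(\theta-w),\psi(\theta)]$ has length at most $Cw/\beta\le L^{-1/2}$. Its right endpoint is at least $z_0=\Phi^{-1}(1-\pi)\in[-1,\sqrt{2L}]$. By the Mills ratio bound, the normal density on $[z_0-L^{-1/2},\infty)$ is at most $C\pi\sqrt L$. ∎

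**Lemma 10 (Cost of the head).** *In the setting of Step (i) with $s\ge1$, the $\underline\eta_i$ can be chosen so that, with probability at least $1-C/n$,*
$$\sum_{i<k}\min\{\ell_i,CL\sigma\}\le CL^3\sqrt s,\qquad\max_{|S|=|S'|=k}\log\frac{\det N_S}{\det N_{S'}}\le CL^2\sqrt s .$$

**Proof.** *(a) Uniform estimates.* W.h.p., every $S$ with $m_0\le m=|S|\le k$ satisfies
$$\|H_S\|^2\le CmL,\qquad N_S\succeq n^{-C}I,\qquad N_S\text{ has at most }CL\text{ eigenvalues below }m/32. \tag{8}$$
To see this, fix $S$. By (G3) and (G1), except with probability $n^{-10m}$, $H_S$ is within $7\sqrt{mL}$ of a matrix with singular values in $[\sqrt m/2,2\sqrt m]$. The vector of singular values is $1$-Lipschitz in Frobenius norm. So $\|H_S\|^2\le CmL$, and at most $CL$ singular values are below $\sqrt m/4$.

The distance from a row of $H_S$ to the span of the other rows is a $\chi_{m-s+1}$ variable. It is below $n^{-30}$ with probability at most $n^{-15m}$. The least singular value is at least the smallest such distance divided by $\sqrt s$. A union bound and the inequality $N_S\succeq H_SH_S^\top/2$, which follows from (2), give (8).

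*(b) Oscillation.* For $|S|=k$, let $F_S=\sum_a\log\max\{\mu_a,k/32\}$, where $\mu_a$ are the eigenvalues of $N_S$. By (8), $|F_S-\log\det N_S|\le CL^2$.

The $\mu_a$ are the squared singular values of $[\Lambda^{-1/2},\,H_SB_S^+]$, and $F_S$ is $C\sqrt{s/k}$-Lipschitz in this matrix. With probability at least $3/4$, we have $\|H_S\|\le2\sqrt k$ and $\|G_S-I\|\le C\sqrt{k/r}$. On the $7\sqrt{kL}$-neighborhood of this event, $H_SB_S^+$ is locally Lipschitz in the underlying standard Gaussians, with constant $C(1+\sqrt{kL/r})\le C$.

Intersect this event with each side of the median of $F_S$ and apply (G1). A union bound shows that w.h.p. all $F_S$ lie within $C\sqrt{sL}$ of their common median. This proves the second claim.

*(c) The sum.* For $i<m_0$ take $\underline\eta_i=0$. These steps contribute at most $Cm_0L\sigma\le C\sqrt s$.

Split the other steps into $O(L)$ blocks $m\le i<2m$. In one block, let $E$ be spanned by the eigenvectors of $N_{T_m}$ with eigenvalue at least $m/32$. Let $N_i'$ be the compression of $N_{T_i}$ to $E$, let $z_i'$ be the projection of $z_i$ onto $E$, and put
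$$\eta_i'=z_i'^\top(N_i')^{-1}z_i'\le\eta_i .$$
Define $\underline\eta_i$ as the mean of $\eta_i'$ under $\gamma$ minus $CL$ standard deviations. By (G2), $\gamma(\eta_i<\underline\eta_i)\le n^{-10}$.

Under $\gamma$, the vector $z_i$ is centered Gaussian with covariance at most $(1+CkL/r)I\preceq2I$. Also $N_i'\succeq(m/32)I$. So $\eta_i'$ has mean at most $Cs/m$ and standard deviation at most $C\sqrt s/m$. Evaluating at $v_{t_{i+1}}$ and using Lemma 14(c), w.h.p.
$$\ell_i\le\eta_i-\eta_i'+CL\sqrt s/m,\qquad Q_i+\eta_i'\le C .$$
The potential $D_i=\log\det N_{T_i}-\log\det N_i'$ therefore satisfies
$$D_{i+1}-D_i=\log\frac{Q_i+\eta_i}{Q_i+\eta_i'}\ge c\min\{1,\eta_i-\eta_i'\}.$$
By Jacobi's identity, $-D_i$ is the log-determinant of the compression of $N_{T_i}^{-1}$ to $E^\perp$. By (8), $\dim E^\perp\le CL$ and $N_{T_k}\preceq N_{T_m}+CkL\,I\preceq n^CN_{T_m}$. Hence $D_i$ grows by at most $CL^2$ over the block.

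Since $CL\sigma\le1$, the block contributes at most $CL^2+CL\sqrt s$. Summing over blocks proves the first claim. ∎

### A.2. Proof of Theorem 3

Put $D=d-k$, $L_0=\log(n/k)$, $\delta=k\sqrt{L_0/d}$ and $U=\lceil\delta^2\rceil$. The hypotheses give
$$L^4\le U\le2k/L,\qquad\delta\sqrt{L/d}\le1/L,\qquad d\le n^2 .$$
Terms $o(1)$ tend to zero uniformly as $n\to\infty$.

#### A.2.1. A random-walk construction

Let $(g_{aj})$ be a standard Gaussian $d\times n$ array. Define
$$\xi_{aj}=g_{aj}^2-1,\qquad w_l(j)=\sum_{a\ge l}\xi_{aj},\qquad t_l=\arg\max_{j\notin T_{l-1}}w_l(j),\qquad\theta_l=w_l(t_l).$$
For each $l\le k$, replace the part of column $t_l$ in rows $l,\dots,d$ by its norm followed by zeros.

The resulting matrix has greedy sequence $t_1,\dots,t_k$, and its Gram matrix has the law of $M$. Indeed, the first $l$ picks depend on rows $l,\dots,d$ only through the norms of the subcolumns. Given these norms and the earlier rows, the directions of the subcolumns outside $T_{l-1}$ are independent and uniform. Rotating subcolumn $t_l$ onto the first axis preserves the Gram matrix and the joint law of the other directions. The claim follows by induction.

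We work in this model. Write $w=w_{k+1}$, so that $p(j\mid T_k)=D+w(j)$ for $j\notin T_k$. Lemma 14 applies to the scores $w_l$. Define
$$\kappa_l=n(1-\gamma(K_l)),\qquad\nu(x)=n\gamma(w>x),\qquad\varphi=-\nu'.$$
We say that step $l$ *removes* the set $K_{l-1}\setminus K_l$, and we measure mass by $n\gamma$.

The chi-square density gives $-(\log\varphi)'(x)=(x+2)/(2(D+x))$. Thus $\varphi$ is log-concave and decreases on $[0,\infty)$, and $\varphi(x)/\nu(x)\asymp x/d$ on $[\sqrt d/2,d]$. The central limit theorem gives $\nu(\sqrt d/2)/n\in(0.3,0.5)$. Integrating $\varphi/\nu$ shows that whenever $\nu(x)\in[k/4,3k]$,
$$\sqrt d/2\le x\asymp\sqrt{dL_0},\qquad\varphi(x)\asymp\delta,\qquad\varphi(x-y)\le C\delta e^{Cy\delta/k}\quad(y\ge0). \tag{9}$$

Define $z$ and $z_\pm$ by $\nu(z)=\kappa_k$ and $\nu(z_\pm)=\kappa_k\mp4U$. Call a step $l\le k-U$ *low* if $\theta_l\le z+C_1\delta$. Put $V=\lceil C_1U/c_1\rceil+1$, where the absolute constants $c_1,C_1$ are chosen below.

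Let $\mathcal K$ be the event that
$$\frac u2\le\kappa_k-\kappa_{k-u}\le2u\quad(U\le u\le k),\qquad\sum_{k-V<l\le k}(\kappa_l-\kappa_{l-1})^2\le200V .$$
By Lemma 14(b), Chernoff's inequality and Markov's inequality, $\Pr(\mathcal K)\ge0.98$. On $\mathcal K$, (9) gives $z_+-z_-\le C\delta$.

**Lemma 11 (Many low steps).** *On $\mathcal K$, there are at least $c_2U$ low steps for an absolute $c_2>0$, and all lie among the last $V$ steps.*

**Proof.** We first show that
$$\theta_{k-u}\ge z+c_1u/\delta\qquad(U\le u<k). \tag{10}$$
Put $x=z+c_1u/\delta$. For small $c_1$, (9) gives $\nu(x)\ge\kappa_k-u/4$. Write $w_{k-u}=w+Y_{u+1}$, where $Y_m$ is a sum of $m$ independent centered $\chi_1^2$ variables.

Convexity gives $\nu(x-Y)\ge\nu(x)+\varphi(x)Y$ when $Y\le x$. Since $x\ge L\sqrt k/2$, the event $Y_{u+1}>x$ has probability at most $e^{-cL^2}$. Therefore
$$n\gamma(w_{k-u}>x)=\mathbb E\,\nu(x-Y_{u+1})\ge\nu(x)-1>\kappa_{k-u}.$$
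On the other hand, $n\gamma(w_l>\theta_l)\le\kappa_l$ for every $l$. This proves (10), and it follows that low steps have $k-l<V$.

The mass removed from $\{w\le z_+\}$ is at least $\kappa_k-\nu(z_+)=4U$. The last $U$ steps remove at most $2U$.

Consider an earlier step $l=k-u$ that is not low. By (10), $\theta_l\ge z+C_1\delta/2+c_1u/(2\delta)$. For large $C_1$, it can remove a point with $w=z_+-y$ only if
$$Y_{u+1}\ge y+C_1\delta/4+c_1(u+1)/(4\delta).$$
With $a=c_1/(8\delta)$, the process $\exp(aY_m-2a^2m)$ is a supermartingale. By the maximal inequality, the displayed event occurs for some $u$ with probability at most $e^{-a(y+C_1\delta/4)}$. Since $\delta/k=o(a)$, the total mass removed from $\{w\le z_+\}$ by these steps is at most
$$\int_0^\infty C\delta e^{Cy\delta/k}e^{-a(y+C_1\delta/4)}\,dy\le C\delta^2e^{-c_1C_1/32}\le U$$
once $C_1$ is large.

The low steps thus remove mass at least $U$. By Cauchy–Schwarz, their number is at least $U^2/(200V)$. ∎

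#### A.2.2. Picks that become worse than their alternatives

Call a pick $t$ *weak* if $p(t\mid T_k\setminus\{t\})\le D+z_--\delta$.

**Lemma 12.** *For an absolute $c_3\in(0,1)$, with probability at least $c$, the event $\mathcal K$ holds and at least $c_3U$ of the last $V$ picks are weak.*

**Proof.** Fix $l=k-u$ with $U\le u<V$. Let $J=T_k\setminus T_l$ and $x=(g_{lj})_{j\in J}$. Let $G$ be the Gram matrix of the residuals of the columns in $J$ after $T_l$ is selected. The determinant lemma gives
$$p(t_l\mid T_k\setminus\{t_l\})=\frac{D+u+1+\theta_l}{1+x^\top G^{-1}x}. \tag{11}$$

*(a) The conditional law of $x$.* Let $\mathcal G$ be generated by $t_1,\dots,t_k$ and all entries of the array other than $x$. It determines $G$ and all the $\theta_i$. Hence it also determines $\mathcal K$, the levels $z,z_\pm$, and whether $l$ is low.

The selection order is specified by the inequalities $w_i(j)<w_i(t_i)$ for $j\notin T_i$. Each $x_j$ occurs only on their left sides, through $x_j^2$. Given $\mathcal G$, the $x_j$ are therefore independent standard normals conditioned on symmetric intervals.

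*(b) The selection bias.* Let $B_l=\sum_{j\in J}(1-\mathbb E[x_j^2\mid\mathcal G])$. Each summand is nonnegative, and
$$\mathbb EB_l=\mathbb E\sum_{j\in T_l}\xi_{lj}-\mathbb E\sum_{j\in T_k}\xi_{lj}.$$
Column $j$ is selected exactly when, at some step, it beats the winner of the run without $j$. This event is increasing in $\xi_{lj}$, so the second expectation is nonnegative.

The set $T_l$ is invariant under permutations of rows $l,\dots,d$. The first expectation thus equals $\mathbb E\sum_{j\in T_l}w_l(j)/(d-l+1)$. Its numerator is at most the expected maximum of $\binom nl\le e^{2kL_0}$ centered chi-square variables, each with at most $kd$ degrees of freedom. That maximum is at most $Ck\sqrt{dL_0}$. Hence $\mathbb EB_l\le C\delta$.

*(c) The matrix $\Omega=DG^{-1}$.* W.h.p.,
$$\|\Omega-I\|\le C\sqrt{VL/d}=o(1),\qquad\operatorname{tr}\Omega\ge u-\delta . \tag{12}$$
This is a statement about $M$. By Lemma 14(c) in the original model, it suffices to prove it, with failure probability $n^{-10u}$, for $G=X^\top X$ with $X$ standard Gaussian of size $(D+u)\times u$.

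Each $1/(G^{-1})_{jj}$ is then $\chi^2_{D+1}$. Chebyshev's inequality and the inequality between arithmetic and harmonic means give $\operatorname{tr}G^{-1}\ge u/(D+C\sqrt d)$ with probability at least $0.9$. Intersect this event with (G3). On its $7\sqrt{uL}$-neighborhood, the first bound in (12) holds and $\|\nabla\operatorname{tr}G^{-1}\|_F\le C\sqrt u/d^{3/2}$. So (G1) gives $\operatorname{tr}\Omega\ge u-Cu\sqrt{L/d}\ge u-\delta$.

*(d) Counting weak picks.* Take $C_2$ large. By Lemma 11, (b) and (c), the expected number of low steps for which $\mathcal K$, (12) and $B_l\le C_2\delta$ all hold is at least $c_2U/2$. Condition on $\mathcal G$ for such a step, and write
$$x^\top\Omega x=\operatorname{tr}\Omega+\sum_j\Omega_{jj}(x_j^2-1)+\sum_{j\ne j'}\Omega_{jj'}x_jx_{j'} .$$
The last sum has mean zero and variance at most $2\|\Omega-I\|_F^2=o(\delta^2)$.

The first sum has mean at least $-2C_2\delta$, and its terms are independent with bounded third moments. At most $CB_l=o(u)$ of the conditioning intervals lie inside $[-1,1]$, so its variance is at least $cu\ge c\delta^2$. By the Berry–Esseen theorem, for any fixed $C_3$, we have $x^\top\Omega x\ge u+C_3\delta$ with conditional probability bounded away from zero.

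On this event, (11) and $z/\delta\to\infty$ give
$$p(t_l\mid T_k\setminus\{t_l\})\le D\,\frac{D+u+1+z+C_1\delta}{D+u+C_3\delta}\le D+z+1+(C_1-C_3)\delta .$$
For large $C_3$ the pick is weak. The number of weak picks among the last $V$, counted on $\mathcal K$, thus has mean at least $cU$. It is at most $V\le CU$, and the lemma follows. ∎

#### A.2.3. Exchanging many picks at once

Let $m=\lfloor\epsilon U/L\rfloor$ for a small absolute $\epsilon$, and $q=\lfloor c_3U/m\rfloor$. Then $m\ge L$ and $cV\le qm\le U$, with $c$ independent of $\epsilon$.

**Lemma 13.** *Take $V+qm$ independent standard Gaussian vectors in $\mathbb R^{D+V}$. Let $W$ index $V$ of them, let $I_1,\dots,I_q$ be disjoint $m$-subsets of $W$, and partition the other indices into $m$-sets $J_1,\dots,J_q$. Write $f$ for the log Gram determinant. Except with probability $n^{-20V}$,*
$$F:=\sum_{a=1}^q\Big[f\big((W\setminus I_a)\cup J_a\big)-f(W)-\sum_{j\in J_a}\log p(j\mid W)+\sum_{j\in I_a}\log p(j\mid W\setminus\{j\})\Big]\ge-\frac{CV\sqrt{mL}}d .$$

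**Proof.** Let $G$ be the Gram matrix divided by $D+V$, with first block $W$. Its principal pivot transform is
$$N=\begin{pmatrix}G_{11}^{-1}&-G_{11}^{-1}G_{12}\\G_{21}G_{11}^{-1}&G_{22}-G_{21}G_{11}^{-1}G_{12}\end{pmatrix}.$$
Tucker's identity states that $\det N_{ZZ}=\det G_{W\triangle Z,W\triangle Z}/\det G_{WW}$ for every $Z$ (see Tsatsomeros, 2000). With $Z_a=I_a\cup J_a$, it gives
$$F=\sum_a\Big(\log\det N_{Z_aZ_a}-\sum_{j\in Z_a}\log N_{jj}\Big).$$

Let $\omega^2$ be the sum of squares of the off-diagonal entries of the blocks $N_{Z_aZ_a}$. Where $\|G-I\|$ is below a small constant, the gradient of $F$ in $N$ has norm at most $C\omega$. In the same region, $N$ is locally $C/\sqrt d$-Lipschitz in the Gaussian entries.

By (G3), the event $\|G-I\|\le C\sqrt{V/d}$ has probability at least $0.9$, and on it $\|N-I\|_F^2\le CV^2/d$. This event is invariant under permutations within $W$ and within its complement, each of which has at least $cV$ elements. So every off-diagonal entry of $N$ has second moment at most $C/d$ on the event.

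With probability at least $3/4$, therefore, the event holds and $\omega\le C\sqrt{Vm/d}$. Since $m\ge L$, the bound on $\omega$ persists, with a larger constant, on the $7\sqrt{2VL}$-neighborhood. There $\|G-I\|=o(1)$ and $\|\nabla F\|\le C\sqrt{Vm}/d$. By (G1), each deviation of $F$ from its median by more than $CV\sqrt{mL}/d$, upward or downward, has probability at most $n^{-20V}$.

Finally, $\mathbb EF=qm(\mathbb E\log\chi^2_{D+1}-\mathbb E\log\chi^2_D)\ge0$. Also $\mathbb EF^2\le n^C$, because $F$ is a signed sum of polynomially many logarithms of chi-square variables. By Cauchy–Schwarz, the median is at least $-CV\sqrt{mL}/d$. ∎

**Proof of Theorem 3.** On $\mathcal K$, the set $K_k\cap\{w>z_-\}$ has mass at least $\nu(z_-)-\kappa_k=4U$. By Lemma 14(a) and Chernoff's inequality, w.h.p. at least $U$ unselected columns satisfy $p(j\mid T_k)\ge D+z_-$.

Apply Lemma 14(c) at time $k-V$ in the original model. W.h.p., Lemma 13 then holds for the residuals of every ordered tuple of $V+qm$ remaining columns. This is again an event determined by $M$.

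With probability at least $c$, these two conclusions hold together with that of Lemma 12. Take $W=T_k\setminus T_{k-V}$. Fill the $I_a$ with weak picks and the $J_a$ with the unselected columns just found. Each such pair contributes at least $\log\frac{D+z_-}{D+z_--\delta}\ge\frac\delta{2d}$. Hence
$$\sum_{a=1}^q\Big[f\big((T_k\setminus I_a)\cup J_a\big)-f(T_k)\Big]\ge\frac{qm\delta}{2d}-\frac{CV\sqrt{mL}}d\ge\frac{qm\delta}{4d}$$
for small $\epsilon$. One of the $q$ exchanges gains at least
$$\frac{m\delta}{4d}\ge\frac{c\delta^3}{Ld}\ge\frac{ck^3}{Ld^{5/2}}.\qquad∎$$

### A.3. Proof of Theorem 4

For a sequence of $i\le k$ vectors, let $Z_i$ be the expected Gram determinant after appending $u=k-i$ fresh vectors with law $\gamma$. Then $Z_0$ is a constant and $Z_k$ is the Gram determinant itself.

**Step 1: One factor.** Fix the first $i<k$ vectors. Let $\mu_a$ be the positive eigenvalues of the covariance of a fresh residual. Let $\zeta_a$ be the standardized coordinates of the next residual in that eigenbasis. Expanding the determinant by Cauchy–Binet and averaging over the last $u-1$ vectors gives
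$$\frac{Z_{i+1}}{Z_i}=\sum_{|I|=u}\frac{\prod_{a\in I}\mu_a}{e_u(\mu)}\cdot\frac1u\sum_{a\in I}\zeta_a^2,$$
where $e_u$ is the elementary symmetric polynomial. For a fresh next vector, this is a convex combination of $\chi_u^2/u$ variables.

The function $b\mapsto\log\mathbb E(\chi_u^2/u)^b$ vanishes at $0$ and $1$. Its second derivative is the trigamma function at $u/2+b$, which is at most $20/u$ for $b\ge-u/4$. Jensen's inequality gives
$$\mathbb E(Z_{i+1}/Z_i)^b\le e^{10b(b-1)/u}\qquad\text{for }b\in[-u/4,0]\cup[1,\infty). \tag{13}$$

**Step 2: The optimum.** Take $b=\sqrt k$ and iterate (13). For a fixed set $S$,
$$\mathbb E(\det M_{SS}/Z_0)^{\sqrt k}\le e^{20kL}.$$
Markov's inequality and a union bound over at most $n^k$ sets give, w.h.p., $\det M_{S^\star S^\star}\le Z_0e^{CL\sqrt k}$.

**Step 3: Greedy.** Take $b=-\sqrt u/4$ in (13). A fresh vector has $\log(Z_{i+1}/Z_i)\ge-CL/\sqrt u$ except with probability $n^{-10}$. By Lemma 14(c), w.h.p. this holds for every unselected column after $T_i$, and in particular for the greedy pick. Summing over $u$ gives $\det M_{S_{\rm gr}S_{\rm gr}}\ge Z_0e^{-CL\sqrt k}$. Together with Step 2, this proves the theorem. ∎

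## Appendix B. Additional Lemmas

**Lemma 14 (Greedy history).** *Let $v_1,\dots,v_n$ be independent with law $\gamma$. At step $l\le k\le n/2$, select the remaining item $t_l$ that maximizes a score $\phi_l$. Suppose $\phi_l$ is determined by the earlier picks and has no atoms under $\gamma$. Let $\mathcal F_i$ be generated by the indices and values of the first $i$ picks, and let*
$$K_i=\{v:\ \phi_l(v)<\phi_l(v_{t_l})\text{ for all }l\le i\}.$$

*(a) Given $\mathcal F_i$, the unselected items are independent with law $\gamma(\cdot\mid K_i)$.*

*(b) The numbers $1-\gamma(K_1),\dots,1-\gamma(K_k)$ are jointly distributed as the smallest $k$ of $n$ independent uniform variables on $[0,1]$. In particular, w.h.p. $1-\gamma(K_k)\le\min\{0.6,\ CkL/n\}$.*

*(c) Let $\mathcal E$ be a set of $m$-tuples, determined by $\mathcal F_i$, with $\gamma^{\otimes m}(\mathcal E)\le n^{-10m}$. W.h.p., no tuple of distinct unselected items lies in $\mathcal E$. When $m=1$, the set tested against $v_j$ may also depend on $j$ and on the other items.*

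**Proof.** Suppose (a) holds for $i$. Conditioning on the index and value of the next winner imposes on each other item only that its score be smaller. This proves (a) by induction.

The ratio $\gamma(K_{i+1})/\gamma(K_i)$ is the conditional distribution function of the score, evaluated at the largest of $n-i$ samples. It is therefore distributed as the maximum of $n-i$ uniforms, independently of $\mathcal F_i$. This is the recursion for uniform order statistics, and Chernoff's inequality gives the bound in (b).

For (c), w.h.p. $\gamma(K_i)\ge1/3$, and on that event each unselected item has conditional density at most $3$ relative to $\gamma$. A union bound gives failure probability at most $(3n)^mn^{-10m}\le3n^{-9}$. For the last assertion, condition also on the other items, which by (a) does not change the law of $v_j$. ∎
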